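# A Short Proof of Pataki's Theorem on the Closedness of the Linear Image of a Closed Convex Cone

Claude

*Autonomous unpublished manuscript*

Why do Pataki's conditions govern the closedness of a linear image $M^*K^*$, where $K$ is a closed convex cone in a finite dimensional space? His theorem gives four equivalent conditions that are always necessary for closedness. They are sufficient if $K^*+F^\perp$ is closed, where $F$ is the smallest face of $K$ containing $\mathcal R(M)\cap K$. We give a short proof of the full theorem, in which (1) the four conditions are ways of saying that one convex cone fills one subspace; (2) necessity and sufficiency take a few lines each, and rest on the same norm estimate; and (3) no earlier closedness criterion is used, not even Slater's.

*Key words:* closedness; linear image; closed convex cone; nice cone; minimal face
*MSC subject classification:* Primary: 90C46; secondary: 52A20

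## 1. Introduction

A linear map can send a closed convex cone to a set that is not closed, and this is the reason that Farkas' lemma can fail in conic programming. We work in the following setting:

- $M:X\to Y$ is a linear map between finite dimensional Euclidean spaces, with adjoint $M^*$;
- $K\subseteq Y$ is a closed convex cone, with dual cone $K^*$.

The question is

$$\boxed{(\star)\quad\text{For which } M \text{ and } K \text{ is the cone } M^*K^* \text{ closed?}}$$

Closedness is classical when $K$ is polyhedral, and also under the Slater-type condition $\mathcal R(M)\cap\operatorname{ri}K\neq\emptyset$. Pataki [7] found a criterion that explains both cases. The purpose of this note is to simplify its proof.

### 1.1. The main result and the idea of the proof

For $\bar x\in K$ and a face $F$ of $K$, write

$$\operatorname{dir}(\bar x,K)=\{z\mid \bar x+tz\in K\text{ for some }t>0\},\qquad F^\triangle=K^*\cap F^\perp,$$

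and abbreviate $(F^\triangle)^*$ and $(F^\triangle)^\perp$ as $F^{\triangle*}$ and $F^{\triangle\perp}$.

**Theorem 1.1 (Main Theorem; Pataki [7]).** *Take any $\bar x\in\operatorname{ri}(\mathcal R(M)\cap K)$, and denote by $F$ the smallest face of $K$ containing $\bar x$. Then these four statements are equivalent:*

(i) $\mathcal R(M)\cap\operatorname{dir}(\bar x,K)=\mathcal R(M)\cap\operatorname{cl}\operatorname{dir}(\bar x,K)$;

(ii) $M^*F^\triangle=M^*F^\perp$;

(iii) $\operatorname{ri}F^\triangle\cap\mathcal N(M^*)\neq\emptyset$ *and* $\mathcal R(M)\cap F^{\triangle\perp}=\mathcal R(M)\cap\operatorname{lin}F$;

(iv) $\mathcal R(M)\cap F^{\triangle*}=\mathcal R(M)\cap\operatorname{lin}F$.

*They hold whenever $M^*K^*$ is closed. Conversely, if they hold and $K^*+F^\perp$ is closed, then $M^*K^*$ is closed.*

A cone $K$ is *nice* if $K^*+E^\perp$ is closed for each of its faces $E$. For such cones, which include the polyhedral and semidefinite ones, the theorem answers $(\star)$ completely.

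Our proof has two ideas. The first is to read all the conditions in the image space, as statements about the cone $C=M^*F^\triangle$ inside the subspace $W=M^*F^\perp$. Condition (ii) says that $C=W$, condition (iii) that $C$ is a neighborhood of $0$ in $W$, and conditions (i) and (iv) that $C$ is dense in $W$. For a convex cone these properties coincide.

The second is that the number $\langle u,\bar x\rangle$ is determined by $M^*u$, and bounds the component of $u\in K^*$ in $\operatorname{lin}F$. When this number is zero, the component vanishes, which gives necessity. When it is bounded along a sequence, the components have a limit point, which gives sufficiency.

### 1.2. Literature review

The closest work is the original proof in [7, §3]; we know of no other proof of the full statement. Ours differs in three ways.

- In [7], both necessity and sufficiency pass through the identity $\operatorname{cl}M^*K^*=M^*F^*$. That identity comes from the Slater-type closedness theorem, quoted there without proof as (C3) in Lemma 2.1. We need neither that theorem nor the cone $F^*$.
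- In [7], (ii) $\Leftrightarrow$ (iii) and (ii) $\Leftrightarrow$ (iv) are separate chains of equivalences, and the first needs an auxiliary theorem. One observation about $C$ and $W$ replaces both.
- In [7], (i) $\Leftrightarrow$ (iv) uses a further proposition and two formulas imported from [6]. We prove what is needed directly, in Lemma 3.2.

We keep three ingredients of [7]: pairing with $\bar x$ (Lemma 3.1 there), dualizing (ii) to get (iv), and prolonging a segment through $\bar x$ (§2.6 there). Our norm estimate is the classical bound on a positive functional by its value at an order unit. Combining such a bound with compactness is a familiar way to obtain multipliers under Slater's condition.

Among related results, Pataki [8, Lemma 1] restates the theorem, without a new proof, and applies it to conic duality. His paper [9] gives short proofs for the semidefinite cone, using matrix normal forms and strong duality under Slater's condition. Jiang and Sturmfels [4] study that case algebraically. Auslender [1], Bauschke and Borwein [2], and Liu and Pataki [5] give different exact criteria that do not require niceness. The niceness property goes back to Borwein and Wolkowicz [3].

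Section 2 lists the textbook facts that we use, and §3 contains the whole proof. Section 4 illustrates it, and §5 records the consequence for sums of cones.

## 2. Preliminaries and notation

### 2.1. Operators and dual cones

We write $\mathcal R(\cdot)$ for range, $\mathcal N(\cdot)$ for nullspace, and $\operatorname{lin}$, $\operatorname{cl}$, $\operatorname{ri}$ for linear span, closure, and relative interior. Cones contain the origin. For a set $S$, its orthogonal complement is $S^\perp$, and $S^*=\{y\mid\langle y,s\rangle\ge0\ \forall s\in S\}$.

By the definition of the adjoint, for any $S,T\subseteq Y$,

$$(M^*S)^*=M^{-1}(S^*),\qquad (M^*S)^\perp=M^{-1}(S^\perp),\tag{1}$$

and by the definition of a preimage,

$$M^{-1}(S)=M^{-1}(T)\iff\mathcal R(M)\cap S=\mathcal R(M)\cap T.\tag{2}$$

### 2.2. Three facts from convex analysis

The theorem numbers below refer to Rockafellar [10].

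- **(F1)** $G^{**}=\operatorname{cl}G$ for every convex cone $G$ (Theorem 14.1).
- **(F2)** $\operatorname{ri}\operatorname{cl}S=\operatorname{ri}S$ and $\operatorname{ri}(AS)=A(\operatorname{ri}S)$ for every convex set $S$ and linear map $A$ (Theorems 6.3 and 6.6).
- **(F3)** A point of a convex set lies in the relative interior of the smallest face containing it (Theorems 18.1 and 18.2).

## 3. Proof of the main result on the closedness of $M^*K^*$

Let $\bar x$ and $F$ be as in Theorem 1.1. Write $\bar x=M\xi$, and let $P$ be the orthogonal projection onto $\operatorname{lin}F$. By (F3) there is an $\varepsilon>0$ such that

$$\bar x+z\in F\quad\text{for all }z\in\operatorname{lin}F\text{ with }\|z\|\le\varepsilon.\tag{3}$$

**Lemma 3.1.** *Every $u\in K^*$ satisfies*

$$\varepsilon\|Pu\|\le\langle u,\bar x\rangle=\langle M^*u,\xi\rangle.\tag{4}$$

*In particular, $K^*\cap\{\bar x\}^\perp=F^\triangle$.*

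*Proof.* For $z$ as in (3) we have $0\le\langle u,\bar x+z\rangle=\langle u,\bar x\rangle+\langle Pu,z\rangle$. Minimizing over $z$ gives (4). Hence $\langle u,\bar x\rangle=0$ forces $u\in F^\perp$, and the converse holds as $\bar x\in F$. $\square$

**Lemma 3.2.** $\operatorname{cl}\operatorname{dir}(\bar x,K)=F^{\triangle*}$ *and* $\mathcal R(M)\cap\operatorname{dir}(\bar x,K)=\mathcal R(M)\cap\operatorname{lin}F$.

*Proof.* The convex cone $\operatorname{dir}(\bar x,K)=K+\mathbb R\bar x$ has dual $K^*\cap\{\bar x\}^\perp=F^\triangle$, so (F1) gives the first equation.

In the second, $\supseteq$ follows from (3). For $\subseteq$, let $z\in\mathcal R(M)$ and $\bar x+tz\in K$ with $t>0$. Since $\bar x\in\operatorname{ri}(\mathcal R(M)\cap K)$, also $\bar x-sz\in K$ for some $s>0$. As $F$ is a face containing $\bar x$, it contains both points, so $z\in\operatorname{lin}F$. $\square$

**Proof of the Main Theorem.** Put $C=M^*F^\triangle$ and $W=M^*F^\perp$. Then $C$ is a convex cone contained in the subspace $W$.

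*The four conditions are equivalent.* By Lemma 3.2, (i) and (iv) are the same equation. By (1) and (F2),

$$C^*=M^{-1}(F^{\triangle*}),\quad C^\perp=M^{-1}(F^{\triangle\perp}),\quad W^*=W^\perp=M^{-1}(\operatorname{lin}F),\quad \operatorname{ri}C=M^*(\operatorname{ri}F^\triangle).$$

So, by (2) and (F1),

$$\text{(ii) says } C=W;\qquad \text{(iv) says } \operatorname{cl}C=W;\qquad \text{(iii) says } 0\in\operatorname{ri}C \text{ and } \operatorname{lin}C=W.$$

Clearly (ii) implies (iv). If (iv) holds, then $\operatorname{ri}C=W$ by (F2), which gives (iii). If (iii) holds, then the cone $C$ contains a neighborhood of $0$ in $W$, which gives (ii).

*If $M^*K^*$ is closed, then (ii) holds.* Let $v\in F^\perp$. Since $K\subseteq\operatorname{dir}(\bar x,K)$, Lemma 3.2 shows that $v$ is orthogonal to $\mathcal R(M)\cap K$. So by (1) and (F1),

$$M^*v\in(M^{-1}K)^*=(M^*K^*)^{**}=\operatorname{cl}M^*K^*.\tag{5}$$

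By closedness, $M^*v=M^*u$ for some $u\in K^*$. Then $\langle u,\bar x\rangle=\langle M^*v,\xi\rangle=\langle v,\bar x\rangle=0$, so $u\in F^\triangle$ by Lemma 3.1. Thus $W\subseteq C$.

*If (ii) holds and $K^*+F^\perp$ is closed, then $M^*K^*$ is closed.* Let $M^*u_k\to w$ with $u_k\in K^*$. By (4) the sequence $Pu_k$ is bounded, so we may assume $Pu_k\to p$. We have

$$Pu_k\in K^*+F^\perp\qquad\text{and}\qquad M^*u_k-M^*Pu_k\in W.$$

Both sets are closed, so $p\in K^*+F^\perp$ and $w-M^*p\in W$. Therefore $w\in M^*K^*+W$. By (ii), $W=C\subseteq M^*K^*$, and so $w\in M^*K^*$. $\square$

**Remark 3.1.** The Slater-type theorem is now a consequence. If $\mathcal R(M)$ meets $\operatorname{ri}K$, then so does $F$, because $\mathcal R(M)\cap K\subseteq K\cap\operatorname{lin}F=F$. Hence $F=K$ and $F^\perp\subseteq K^*$. It follows that $F^\triangle=F^\perp$ and $K^*+F^\perp=K^*$, so $M^*K^*$ is closed.

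**Remark 3.2.** The necessity argument shows that

$$W\setminus C\subseteq(\operatorname{cl}M^*K^*)\setminus M^*K^*,$$

since (5) does not use the closedness of $M^*K^*$. This recovers the certificates of nonclosedness in [7, Corollary 3.1].

## 4. Examples

A line contains three kinds of convex cones: the origin, a half-line, and the line itself. All three occur as $C$. The instances below are variants of standard ones; see [4, 7, 8].

**Example 4.1.** Let $K=K^*$ be the cone of $3\times3$ positive semidefinite matrices, and let $M(x_1,x_2)$ be, in turn,

$$\begin{pmatrix}x_1&x_2&0\\x_2&0&0\\0&0&0\end{pmatrix},\qquad \begin{pmatrix}x_1&0&x_2\\0&x_2&0\\x_2&0&0\end{pmatrix},\qquad \begin{pmatrix}x_1&0&0\\0&0&x_2\\0&x_2&0\end{pmatrix}.$$

In each case semidefiniteness forces $x_2=0$, so we can take $\bar x=\operatorname{diag}(1,0,0)$ and $F=\mathbb R_+\bar x$. The set $K^*+F^\perp=\{u\mid u_{11}\ge0\}$ is closed, and $W=\{0\}\times\mathbb R$. The face $F^\triangle$ consists of the positive semidefinite matrices with zero first row. We obtain:

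| $M^*u$ | $C$ | $0\in\operatorname{ri}C$ | $\operatorname{lin}C=W$ | $M^*K^*$ closed |
|---|---|---|---|---|
| $(u_{11},\,2u_{12})$ | $\{(0,0)\}$ | yes | no | no |
| $(u_{11},\,u_{22}+2u_{13})$ | $\{0\}\times\mathbb R_+$ | no | yes | no |
| $(u_{11},\,2u_{23})$ | $\{0\}\times\mathbb R$ | yes | yes | yes |

Thus either half of (iii) can fail on its own. By Remark 3.2, in the first two cases $(0,-1)$ is in the closure of the image but not in the image.

## 5. The closedness of a sum of two closed cones

The product construction of [7, §5] turns the Main Theorem into its counterpart for sums.

**Corollary 5.1 ([7, Theorem 5.1]).** *Let $K_1,K_2\subseteq X$ be closed convex cones, take $\tilde x\in\operatorname{ri}(K_1\cap K_2)$, and let $F_j$ be the smallest face of $K_j$ containing $\tilde x$. Then these statements are equivalent:*

(i) $\operatorname{dir}(\tilde x,K_1)\cap\operatorname{dir}(\tilde x,K_2)=\operatorname{cl}\operatorname{dir}(\tilde x,K_1)\cap\operatorname{cl}\operatorname{dir}(\tilde x,K_2)$;

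(ii) $F_1^\triangle+F_2^\triangle=F_1^\perp+F_2^\perp$;

(iii) $\operatorname{ri}F_1^\triangle\cap(-\operatorname{ri}F_2^\triangle)\ne\emptyset$ *and* $F_1^{\triangle\perp}\cap F_2^{\triangle\perp}=\operatorname{lin}F_1\cap\operatorname{lin}F_2$;

(iv) $F_1^{\triangle*}\cap F_2^{\triangle*}=\operatorname{lin}F_1\cap\operatorname{lin}F_2$.

*They hold whenever $K_1^*+K_2^*$ is closed. The converse is true if both sets $K_j^*+F_j^\perp$ are closed.*

*Proof.* Apply Theorem 1.1 to $K=K_1\times K_2$, $Mx=(x,x)$, and $\bar x=(\tilde x,\tilde x)$. Then $M^*(u_1,u_2)=u_1+u_2$ and $F=F_1\times F_2$. Each set formed from $K$, $F$, and $\bar x$ in that theorem is the product of the corresponding sets for the two factors. $\square$
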